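# Lagrange multipliers of higher order in Banach spaces

Claude

*Autonomous unpublished manuscript*

Craven's theorem on operator-valued Lagrange multipliers is extended to stationarity of any order $k$, the multiplier becoming a polynomial of degree below $k$. The constraint $h$ is assumed continuously differentiable, with surjective derivative at the point $a$, and the data are assumed to have Taylor expansions of order $k$ there. For each $k\ge2$, the rule holds for all objectives with values in dual Banach spaces if and only if $h'(a)^*$ has a continuous linear left inverse. This condition is strictly weaker than Craven's full rank, and reduces to it in reflexive spaces. Real objectives are then studied on the space of curves in a Banach space $V$ with square-integrable derivative. There the rule of order $k\ge3$ holds for all such constraints exactly when $V$ is isomorphic to a Hilbert space. If $V$ has the approximation property, the rule of order 2 holds for all of them exactly when $V^*$ has cotype 2. On $C[0,1]$ the real rule always holds at order 2, and can fail at order 3.

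## 1. Constrained stationary points of higher order

Consider maps $f:U\to Y$ and $h:U\to Z$, where $X,Y,Z$ are real Banach spaces and $U\subset X$ is open. Craven [4, Theorem 1] proved that $f$ is stationary at $a$ on the set $h=0$ exactly when $f-M\circ h$ is stationary at $a$ for some $M\in L(Z,Y)$. He required $h'(a)$ to have full rank, which we read as surjectivity with complemented kernel. At first order the complement is unnecessary, by Lyusternik's theorem [11]; see [6] for later developments, and [3] for a rule without surjectivity. Theorem 1 finds the exact condition at every higher order, for objectives with values in dual spaces. Four lemmas prepare for it.

We take $a=0$. Polynomials, linear maps and multilinear maps are understood to be continuous.

**DEFINITION 1.** A map has an *expansion of order $k$* if it differs from a polynomial by $o(\|x\|^k)$ at $0$. The constraint $h$ is *regular of order $k$* if it is continuously Fréchet-differentiable, it has such an expansion, $h(0)=0$, and $A=h'(0)$ maps $X$ onto $Z$. Write $N=\ker A$.

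**DEFINITION 2.** The *multiplier rule of order $k$* holds for $(h,Y)$ if, for every $f:U\to Y$ with an expansion of order $k$, the statement

$$f(x)-f(0)=o(\|x\|^k)\quad\text{as }x\to0\text{ with }h(x)=0 \tag{S}$$

is equivalent to the existence of a polynomial $M:X\to L(Z,Y)$, of degree at most $k-1$, such that

$$f(x)-f(0)-M(x)h(x)=o(\|x\|^k)\quad\text{as }x\to0\text{ in }X. \tag{$*$}$$

Clearly $(*)$ implies (S). The case $k=1$ is Craven's conclusion.

Two standard facts will be used for regular $h$. By Lyusternik's theorem [6, Theorem 1.4], for each $n\in N$ the equation $h(x)=0$ has solutions $x(t)=tn+o(t)$, $t\downarrow0$. By the open mapping theorem, a multilinear map which vanishes when a specified argument lies in $N$ factors through $A$ in that argument, and there is a constant $c$ with $\|L\|\le c\|LA\|$ for all operators $L$ on $Z$.

Call a polynomial $X\to Y$ *divisible* if it equals $m(x)Ax$ for a polynomial $m:X\to L(Z,Y)$. Denote by $(P_j)$ the condition that every $j$-homogeneous polynomial $X\to Y$ vanishing on $N$ is divisible. Thus $(P_1)$ always holds.

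**LEMMA 1.** *Let $h$ be regular of order $k$. Then $(P_k)$ implies $(P_j)$ for $1\le j\le k$, and implies the rule of order $k$ for $(h,Y)$. If $h=A$, that rule implies $(P_k)$.*

Proof. If $N=\{0\}$, all $(P_j)$ hold. Otherwise choose $e\in N$ and $\phi\in X^*$ with $\phi(e)=1$, and let $\partial$ denote differentiation along $e$. Divisibility is preserved by $\partial$ and by multiplication by $\phi$. Let $k\ge2$, and let $P$ be $(k-1)$-homogeneous and vanish on $N$. By $(P_k)$, each polynomial

$$\partial^i(\phi P)=\phi\,\partial^iP+i\,\partial^{i-1}P$$

is divisible. Since $\partial^kP=0$, descending induction on $i$ shows that $P$ is divisible. This proves the first assertion.

Assume (S). Suppose that $1\le j\le k$ and $g=f-f(0)-Mh=o(\|x\|^{j-1})$, where $\deg M\le j-2$, and $M=0$ if $j=1$. Then $g=P+o(\|x\|^j)$ with $P$ homogeneous of degree $j$. Evaluation along the curves $x(t)$ shows that $P$ vanishes on $N$. So $P(x)=m(x)Ax$, with $m$ homogeneous of degree $j-1$, and $g-mh=o(\|x\|^j)$. After $k$ steps we obtain $(*)$.

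For the last assertion, apply the rule to a $k$-homogeneous polynomial vanishing on $N$, and compare the terms of degree $k$.

**LEMMA 2.** *If $\psi$ is a bilinear map on $X\times Z$ with $\psi(x,Ax)=0$ for all $x$, then $\psi(x,z)=\Omega(Ax,z)$ for an alternating bilinear map $\Omega$ on $Z\times Z$.*

Proof. Polarization gives $\psi(n,Ax)=-\psi(x,An)=0$ for $n\in N$. So $\psi$ factors through $A$, and $\Omega(Ax,Ax)=0$.

**LEMMA 3.** *Let $h$ be regular of order $k\ge2$. If the rule of order $k$ holds for $(h,Y)$, then $(P_2)$ holds.*

Proof. We may suppose $N\ne\{0\}$, and take $e,\phi$ as in Lemma 1. Let $q(x)=B(x,x)$ vanish on $N$, with $B$ symmetric, and put $f=\phi^{k-2}q$. On the set $h=0$ we have $Ax=o(\|x\|)$, so $\operatorname{dist}(x,N)=o(\|x\|)$. Hence (S) holds. Take $M$ from $(*)$, and let $\hat h$ be a polynomial with $h-\hat h=o(\|x\|^k)$. The polynomial $f-M\hat h$ has no terms of degree at most $k$.

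Since $A$ is onto, $c_2,\dots,c_k$ can be chosen successively so that the curve $c(t)=te+t^2c_2+\dots+t^kc_k$ satisfies $\hat h(c(t))=O(t^{k+1})$. Put $A_t=\hat h'(c(t))=A+O(t)$. Differentiating $f-M\hat h$ once at $c(t)$ gives $M(c(t))A_t=O(t^{k-1})$. Therefore $M(c(t))=O(t^{k-1})$. Differentiating twice now gives

$$\mu_t(x,A_tx)=t^{k-2}\tilde q(x)+O(t^{k-1}), \tag{1}$$

where $\mu_t(x,z)=\big(M'(c(t))x\big)z$ and $\tilde q(x)=\tfrac12f''(e)(x,x)$.

The map $\mu_t$ is polynomial in $t$. Suppose that $\mu_t=t^j\psi+O(t^{j+1})$ with $j<k-2$. Then $\psi(x,Ax)=0$ by (1). Take $\Omega$ from Lemma 2 and subtract $t^j\Omega(A_tx,z)$ from $\mu_t(x,z)$. This preserves (1) and raises $j$. On reaching $j=k-2$ we find that $\tilde q(x)=\psi(x,Ax)$ is divisible. Finally,

$$\tilde q(x)=q(x)+2(k-2)\phi(x)B(e,x),$$

and $B(e,\cdot)$ vanishes on $N$. So $q$ is divisible.

**LEMMA 4.** *If $(P_2)$ holds for every dual Banach space $Y$, then $A^*$ has a left inverse in $L(X^*,Z^*)$.*

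Proof. Let $\mathcal B$ be the space of bilinear forms on $X^*\times Z^*$, which is the dual of the projective tensor product. Put

$$Y=\{\beta\in\mathcal B:\ \beta(A^*\zeta,\eta)=\beta(A^*\eta,\zeta)\text{ for all }\zeta,\eta\in Z^*\}.$$

This subspace is weak-* closed, so it is a dual space. The polynomial $x\mapsto x\otimes Ax$ takes values in $Y$ and vanishes on $N$. It therefore equals $m(x,Ax)$ for a bilinear $m:X\times Z\to Y$. By Lemma 2,

$$x\otimes z-m(x,z)=\Omega(Ax,z)$$

for a bilinear $\Omega:Z\times Z\to\mathcal B$. Since $m$ takes values in $Y$ and $A$ is onto, all $w,z\in Z$ and $\zeta,\eta\in Z^*$ satisfy

$$\zeta(w)\eta(z)-\eta(w)\zeta(z)=\Omega(w,z)(A^*\zeta,\eta)-\Omega(w,z)(A^*\eta,\zeta).$$

Let $u=\sum z_i\otimes\zeta_i\in Z\otimes Z^*$ and $uA=\sum z_i\otimes A^*\zeta_i\in Z\otimes X^*$, and denote projective norms by $\pi$. Substitute $(w,\zeta,z,\eta)=(z_i,\zeta_i,z_j,\zeta_j)$ and sum over $i,j$. Each sum on the right is a bilinear function of $u$ and $uA$, of norm at most $\|\Omega\|$. Hence

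$$|(\operatorname{tr}u)^2-\operatorname{tr}(u^2)|\le2\|\Omega\|\,\pi(u)\,\pi(uA).$$

Also $|\operatorname{tr}(u^2)|\le\pi(u)\|u\|\le c\,\pi(u)\pi(uA)$, where $\|u\|$ is the operator norm. By the arithmetic-geometric mean inequality there is a constant $C$ with

$$|\operatorname{tr}u|\le\tfrac12\pi(u)+C\pi(uA).$$

Extend the functional $(u,uA)\mapsto\operatorname{tr}u$ by the Hahn-Banach theorem. This yields $S\in L(Z^*,Z^*)$ and $L\in L(X^*,Z^*)$ with $\|S\|\le\frac12$ and $I=S+LA^*$. Thus $LA^*$ is invertible.

**THEOREM 1.** *Let $k\ge2$, and let $h$ be regular of order $k$. The following are equivalent:*

1. *$h'(0)^*$ has a continuous linear left inverse;*
2. *the rule of order $k$ holds for $(h,Y)$ whenever $Y$ is complemented in its bidual;*
3. *the rule of order $k$ holds for $(h,Y)$ whenever $Y$ is a dual Banach space.*

*If $N$ is complemented in $X$, the rule holds for every Banach space $Y$. If $N$ is complemented in its own bidual, in particular if $X$ is reflexive, conditions 1–3 are equivalent to $N$ being complemented in $X$.*

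**REMARKS.** Condition 1 says that $N$ is locally complemented [7]. It holds automatically when $Z=L_1[0,1]$, since $Z^*$ is then injective. A surjection $\ell_1\to L_1[0,1]$ has uncomplemented kernel, so condition 1 is strictly weaker than full rank.

For smooth data with $N$ complemented, the rule also follows from the implicit function theorem and Hadamard's lemma, and no novelty is claimed for that case. Patyi [13] treats holomorphic division problems in Banach spaces. Multipliers depending on $x$ were used by Fletcher [5]. The passage to biduals below is the method of Arens [1] and of Aron and Berner [2].

I do not know whether, in general, the rule for all Banach spaces $Y$ forces $N$ to be complemented.

Proof. Since dual spaces are complemented in their biduals, 2 implies 3. By Lemmas 3 and 4, 3 implies 1.

Assume $LA^*=I$, and put $R=L^*|_Z:Z\to X^{**}$, so that $A^{**}Rz=z$. Let $P(x)=B(x,\dots,x)$ be $k$-homogeneous and vanish on $N$, with $B$ symmetric. Let $\bar B:(X^{**})^k\to Y^{**}$ be the Arens extension of $B$, defined by iterated weak-* limits along bounded nets. By polarization, $B$ vanishes on $N^k$. By Goldstine's theorem, $\bar B$ vanishes on $(N^{\perp\perp})^k$.

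The vector $p(x)=x-RAx$ lies in $\ker A^{**}=N^{\perp\perp}$. Therefore

$$P(x)=\bar B(x,\dots,x)-\bar B(p(x),\dots,p(x))=\sum_{i=1}^k\bar B\big(\underbrace{p(x),\dots,p(x)}_{i-1},RAx,x,\dots,x\big).$$

Applying a projection of $Y^{**}$ onto $Y$ shows that $P$ is divisible. Now Lemma 1 gives 2.

If $N$ is complemented, the same identity holds with a right inverse $R:Z\to X$ and with $B$ itself, for any $Y$. Finally, under condition 1, $p$ maps $X$ into $N^{\perp\perp}=N^{**}$ and fixes $N$. Composing it with a projection of $N^{**}$ onto $N$ gives a projection of $X$ onto $N$.

## 2. Real functionals and the calculus of variations

Say that $X$ has *property $(R_k)$* if the rule of order $k$ holds for $(h,\mathbb R)$ for every regular constraint $h$ of order $k$ on $X$. By Lemma 1, this means that $(P_k)$ holds, with $Y=\mathbb R$, for every quotient map of $X$. So $(R_1)$ always holds, and $(R_{k+1})$ implies $(R_k)$. The property passes to a complemented subspace, by adding the complement to $N$.

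Following Kalton, Konyagin and Veselý [8], say that $X$ has *property* (D) if every quadratic form $q$ on $X$ is *dominated*, that is, $|q|\le p$ for some quadratic form $p$. They show that $q$ is dominated exactly when its symmetric operator $X\to X^*$ factors through a Hilbert space [8, Theorem 1.2]. From theorems of Kwapień, Grothendieck and Pisier they deduce (D) in the following cases, among others [8, Theorem 1.6]:

- $X$ has type 2;
- $X=C(K)$;
- $X$ has the approximation property and $X^*$ has cotype 2.

**THEOREM 2.** *If $X$ has* (D), *then $X$ has $(R_2)$. If $X\times X$ has $(R_2)$, then $X$ has* (D). *The two properties are therefore equivalent when $X$ is isomorphic to its square.*

Proof. Let $q$ vanish on $N$, and let $|q|\le p$. Let $J:X\to H$ be the canonical map into the Hilbert space defined by $p$. Then $q(x)=\hat T(Jx,Jx)$ for a bounded symmetric form $\hat T$ on $H$. If $\Pi$ is the orthogonal projection onto $\overline{JN}$, then

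$$q(x)=\hat T\big((I+\Pi)Jx,\ (I-\Pi)Jx\big).$$

The operator $(I-\Pi)J$ vanishes on $N$, so $q$ is divisible.

Conversely, suppose that $q(x)=T(x,x)$, with $T$ symmetric, is not dominated. Then it is not dominated on any closed subspace of finite codimension. The factorization criterion [14, Theorem 2.4] implies that a form is dominated if the trace norms $\|(T(x_i,x_j))\|_1$ are bounded over finite families with $\sum\|x_i\|^2\le1$. We can therefore choose such families $(x_{r,i})_i$, for $r=1,2,\dots$, each $T$-orthogonal to its predecessors, whose matrices $G_r$ satisfy $\|G_r\|_1\to\infty$.

Apply to the $r$th family an orthogonal matrix which diagonalizes $G_r$, obtaining $(y_{r,i})_i$. Let $N_+$ be the closed span of those $y_{r,i}$ with $q(y_{r,i})>0$, and $N_-$ that of the others. The quadratic form $(x,y)\mapsto T(x,y)$ on $X\times X$ vanishes on $N_+\times N_-$.

By $(R_2)$ this form is divisible. Taking the terms linear in both $x$ and $y$ gives $T=T_1+T_2$, with $T_1(N_+,X)=0$ and $T_2(X,N_-)=0$. Hence

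$$\|G_r\|_1=\sum_i(T_2-T_1)(y_{r,i},y_{r,i})=\sum_i(T_2-T_1)(x_{r,i},x_{r,i})\le\|T_1\|+\|T_2\|,$$

a contradiction.

Three further lemmas lead to the third order. Let $T$ be a trilinear form on $X_1\times X_2\times X_3$ vanishing on a product $N_1\times N_2\times N_3$ of closed subspaces. Let $s(T)$ be the infimum of $\max\|T_i\|$ over decompositions $T=T_1+T_2+T_3$ in which $T_i$ vanishes when its $i$th argument lies in $N_i$.

We shall always take $N_3=X_3$, so that $T_3=0$. Then

$$T(\xi,\eta',z)=-T_1(\xi',\eta',z)-T_2(\xi,\eta,z)\quad\text{if }\xi+\xi'\in N_1,\ \eta+\eta'\in N_2. \tag{2}$$

**LEMMA 5.** *Let $T^r$ be such forms on $X^r_1\times X^r_2\times X^r_3$, with $s(T^r)/\|T^r\|\to\infty$. Suppose that the $X_i^r$ are subspaces of $X$, and that there are uniformly bounded projections $Q_i^r$ of $X$ onto $X^r_i$, each vanishing on all the other subspaces. Then $X$ fails $(R_3)$.*

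Proof. After passing to a subsequence and rescaling, $\|T^r\|\le2^{-r}$ and $s(T^r)\to\infty$. The cubic form

$$P(x)=\sum_rT^r(Q_1^rx,Q_2^rx,Q_3^rx)$$

vanishes on $N=\{x:Q_i^rx\in N_i^r\text{ for all }i,r\}$. If it is divisible, then $P(x)=\beta(x,x,x)$, where $\beta$ is trilinear and vanishes when its last argument lies in $N$. For $x_i\in X_i^r$, the trilinear part of $P(x_1+x_2+x_3)$ gives

$$T^r(x_1,x_2,x_3)=\sum_{\sigma\in S_3}\beta(x_{\sigma1},x_{\sigma2},x_{\sigma3}).$$

Grouping the terms by $\sigma3$ gives $s(T^r)\le2\|\beta\|$, a contradiction.

Euclidean norms are written $|\cdot|$. The use of independent copies in the next lemma is familiar from the theory of weak cotype [12].

**LEMMA 6.** *Let $V$ be a Banach space not isomorphic to a Hilbert space. There is a constant $C$ such that, for each $\theta\in(0,1)$, there exist a finite $\ell_2$-sum $E$ of copies of $V$, an operator $w:E\to\ell_2^n$, orthonormal bases $(u_j)$, $(v_l)$ of $\ell_2^n$, and vectors $x_l\in E$, with*

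$$\|w\|\le1,\qquad\|w^*u_j\|\le\theta,\qquad wx_l=v_l,\qquad\|x_l\|\le C.$$

*If $V^*$ is not of cotype 2, one can also arrange that $\mathbb E\|w^*g\|\le\theta\sqrt n$ for a standard Gaussian vector $g$.*

Proof. Consider nonzero symmetric $V^*$-valued random variables $\Phi$ with finitely many values, and let $\|\Phi\|$ denote the $L_2$-norm. Let $\gamma(\Phi)$ be the norm of a Gaussian variable with the same covariance. Let $\mu(\Phi)$ be the supremum of $\|\Psi\|$ over variables of our class with that covariance. It is finite, because they all take values in one finite-dimensional subspace.

In Gaussian form, cotype 2 of $V^*$ means that $\|\Phi\|/\gamma(\Phi)$ is bounded, and type 2 means that its reciprocal is bounded. By Kwapień's theorem [9], at least one of these properties fails.

Normalize $\mu(\Phi)=1$. Let $\Phi_1,\dots,\Phi_n$ be independent copies of $\Phi$, realized as the coordinates on a finite product space $\Omega$, with $n$ a power of 2. Put

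$$E=L_2(\Omega;V),\qquad wx=(\mathbb E\langle\Phi_j,x\rangle)_{j}.$$

For a unit vector $c$, the variable $w^*c=\sum c_j\Phi_j$ has the covariance of $\Phi$. So $\|w\|\le1$.

Let $(e_j)$ be the standard basis and $(f_l)$ a normalized Hadamard basis. Then $\|w^*e_j\|=\|\Phi\|$. By the finite-dimensional central limit theorem, with convergence of second moments, both $\|w^*f_l\|$ and $(n^{-1}\mathbb E\|w^*g\|^2)^{1/2}$ tend to $\gamma(\Phi)$ as $n\to\infty$. In particular $\gamma(\Phi)\le1$.

Signed permutations act isometrically on $E$, and $w$ intertwines this action with their action on $\ell_2^n$. If $v$ is one of the $e_j$ or $f_l$, its stabilizer fixes only multiples of $v$. Choose $x$ with $\langle wx,v\rangle=1$ and $\|x\|\le2/\|w^*v\|$, and average it over the stabilizer. The result satisfies $wx=v$ and the same bound.

If $V^*$ is not of cotype 2, choose $\Phi$ with $\gamma(\Phi)\le\theta/2$ and $\|\Phi\|\ge\frac12$. Take $n$ large, $u_j=f_j$ and $v_l=e_l$.

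If $V^*$ has cotype 2, then $\gamma(\Phi)\ge c_0$ for all normalized $\Phi$, with a fixed $c_0>0$. Since type 2 fails, we can choose $\|\Phi\|\le\theta$. Take $n$ large, $u_j=e_j$ and $v_l=f_l$.

**LEMMA 7.** *Fix $\theta\in(0,1)$ and an orthonormal basis $(u_j)$ of $\ell_2^n$. Put $H=\ell_2^m(\ell_2^n)$, $d=mn$ and $\nu=\lfloor\theta^2d^2\rfloor$. If $m$ is large enough, there are vectors $b_\alpha,b'_\alpha\in H$, $1\le\alpha\le\nu$, each of the form $m^{-1/2}(\pm u_{j_1},\dots,\pm u_{j_m})$, such that*

$$\sum_\alpha\langle b_\alpha,y\rangle^2\langle b'_\alpha,y'\rangle^2\le6\theta^2$$

*whenever $|y|,|y'|\le1$ and either $\max_\alpha|\langle b_\alpha,y\rangle|\le\theta$ or $\max_\alpha|\langle b'_\alpha,y'\rangle|\le\theta$.*

Proof. Choose all indices and signs independently and uniformly. By symmetry, it suffices to show that the assertion under the first alternative has probability tending to 1 as $m\to\infty$.

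For fixed $y,y'$ in the unit ball, put $\xi_\alpha=\langle b_\alpha,y\rangle^2$ and $\xi'_\alpha=\langle b'_\alpha,y'\rangle^2$. Each has mean at most $1/d$. By Hoeffding's inequality, each exceeds $v$ with probability at most $2e^{-mv/2}$. Put $\kappa=m^{-1/3}$ and $\lambda=m^{7/6}$.

With probability tending to 1,

$$|\langle b_\alpha,b_\beta\rangle|\le\kappa/4\quad\text{and}\quad|\langle b'_\alpha,b'_\beta\rangle|\le\kappa/4\qquad(\alpha\ne\beta).$$

In that event, any collection of at most $4/\kappa$ vectors from either family has Gram matrix of norm at most 2. So, for every $y$, at most $2/\kappa$ indices satisfy $\xi_\alpha>\kappa$. These indices contribute at most $2\max\xi_\alpha\le2\theta^2$ to the sum.

The other indices contribute at most $F(y,y')=\sum_\alpha\min(\xi_\alpha,\kappa)\,\xi'_\alpha$. Since $e^v\le1+ve^v$ and $\lambda\kappa=m^{5/6}$, the tail bound gives, for large $m$,

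$$\mathbb E\big(\xi'_\alpha e^{\lambda\kappa\xi'_\alpha}\big)\le\frac1d+\lambda\kappa\,\mathbb E\big(\xi_\alpha'^{\,2}e^{m\xi'_\alpha/4}\big)=\frac1d+O(m^{-7/6})\le\frac2d.$$

By the same inequality and independence,

$$\mathbb Ee^{\lambda F}\le(1+2\lambda/d^2)^\nu\le e^{2\lambda\theta^2}.$$

Thus $F(y,y')>3\theta^2$ has probability at most $e^{-\lambda\theta^2}$.

On the unit ball, $F$ is $2\nu$-Lipschitz in each variable. The ball has a $\theta^2/(4\nu)$-net with $e^{O(m\log m)}$ points. A union bound over pairs of net points shows that $F\le4\theta^2$ everywhere, with probability tending to 1.

Let $I$ be a compact interval. Denote by $W(V)$ the space of curves $y:I\to V$ which vanish at both ends and are indefinite Bochner integrals of functions $y'\in L_2(I;V)$, normed by $\|y'\|_2$. This is the space of variations for problems with fixed end points and finite energy.

**THEOREM 3.** *Let $V$ be a real Banach space.*

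1. *For each $k\ge3$, $W(V)$ has $(R_k)$ if and only if $V$ is isomorphic to a Hilbert space.*
2. *If $W(V)$ has $(R_2)$, then $V^*$ has cotype 2. The converse holds if $V$ has the approximation property.*

**REMARKS.** The proof shows that any space $X$ isomorphic to $\ell_2(X)$ has $(R_3)$ only if it is isomorphic to a Hilbert space. Whether this is true of every Banach space is not settled here. The idea of testing a space on the graph of a map into Euclidean space comes from Lindenstrauss and Tzafriri [10].

Proof. Differentiation identifies $W(V)$ with the complemented subspace of $L_2(I;V)$ consisting of the functions of mean zero. Disjointly supported Haar functions, with coefficients in $V$, span a complemented copy of $\ell_2(V)$ in it.

*Part 1.* If $V$ is isomorphic to a Hilbert space, every kernel is complemented and Theorem 1 applies. Otherwise it suffices to show that $\ell_2(V)$ fails $(R_3)$.

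Fix $\theta$, and take the data of Lemmas 6 and 7. Replace $E$ by $\ell_2^m(E)$, and let $w:E\to H$ act coordinatewise. Then $\|w\|\le1$, and $\|w^*b_\alpha\|,\|w^*b'_\alpha\|\le\theta$. Moreover $H$ has an orthonormal basis $v_1,\dots,v_d$ and a linear lifting $\rho:H\to E$ with $w\rho=I$ and $\|\rho v_l\|\le C$.

For $y,y'\in H$ and $z\in\ell_2^\nu$, put

$$\tau(y,y',z)=\sum_\alpha\langle b_\alpha,y\rangle\langle b'_\alpha,y'\rangle z_\alpha.$$

With $t=\theta^{-1/2}$, define

$$X_1=X_2=E\oplus_2H,\qquad N_1=N_2=\{(x,t\,wx):x\in E\},\qquad X_3=N_3=\ell_2^\nu,$$

$$T\big((x,y),(x',y'),z\big)=\tau(wx,y',z)-\tau(y,wx',z).$$

This form vanishes on $N_1\times N_2\times N_3$, and Lemma 7 gives $\|T\|\le2\sqrt6\,\theta$. For any admissible decomposition $T=T_1+T_2$, identity (2) gives

$$t\,\tau(y,y',z)=-t^2T_1\big((0,y),(0,y'),z\big)-T_2\big((\rho y,0),(\rho y',0),z\big). \tag{3}$$

Average (3) over the triples $(b_\alpha,b'_\alpha,e_\alpha)$. The left side becomes $t$, and the first term on the right has modulus at most $t^2\|T_1\|$. For the second term, write

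$$\sum_\alpha b_\alpha\otimes b'_\alpha\otimes e_\alpha=\sum_{l,l'}v_l\otimes v_{l'}\otimes z_{ll'}.$$

Here $\sum|z_{ll'}|^2=\nu$, so $\sum|z_{ll'}|\le d\sqrt\nu$. The second term therefore has modulus at most

$$C^2\|T_2\|\,d/\sqrt\nu\le2C^2\|T_2\|/\theta.$$

It follows that $s(T)\ge\theta^{1/2}/(1+2C^2)$, and so $s(T)/\|T\|\to\infty$ as $\theta\to0$.

Take $\theta=1/r$, $r\ge2$, and form the $\ell_2$-sum of all the resulting spaces $X_i^r$. It fails $(R_3)$ by Lemma 5. It is isomorphic to a complemented subspace of $\ell_2(V)$, since $\mathbb R$ is complemented in $V$. This proves part 1.

*Part 2.* Suppose that $V^*$ is not of cotype 2. Take the data of Lemma 6, and identify $(v_l)$ with the standard basis. Let $\Gamma$ be a standard Gaussian $n\times n$ matrix. Chevet's inequality [15, Theorem 3.20] gives, with an absolute constant $c_1$,

$$\mathbb E\|w^*\Gamma w\|\le c_1\|w\|\,\mathbb E\|w^*g\|\le c_1\theta\sqrt n.$$

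For $G=\Gamma+\Gamma^{\mathsf T}$, the semicircle law gives $\mathbb E\|G\|_1\ge c_2n^{3/2}$. So some realization of $q(x)=\langle Gwx,wx\rangle$ is nonzero and satisfies $\|G\|_1\ge c_3n\|q\|/\theta$, with $c_3>0$ absolute.

If $|q|\le p$, then $\pm G$ are bounded above by the matrix of $p$ on $(x_l)$. Hence

$$\|G\|_1\le\sum_lp(x_l)\le C^2n\|p\|,\qquad\text{so}\qquad\|p\|\ge\frac{c_3\|q\|}{C^2\theta}.$$

The direct sum of the forms $q/\|q\|$, for $\theta=1/r$, is thus a quadratic form on $\ell_2(V)$ which is not dominated. Since $\ell_2(V)$ is isomorphic to its square, Theorem 2 shows that it fails $(R_2)$. Hence so does $W(V)$.

Conversely, let $V$ have the approximation property and let $V^*$ have cotype 2. The spaces of dyadic step functions in $L_2(I;V)$ are finite $\ell_2$-sums of $V$, and the conditional expectations onto them converge strongly to the identity. Consequently $L_2(I;V)$ has the approximation property, and its dual has cotype 2. So it has (D), and hence $(R_2)$, which passes to $W(V)$.

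## 3. An application

Let $J=[0,1]$. The space $C(J)$ has (D), so by Theorem 2 it has $(R_2)$. Thus, for any regular constraint of order 2 on $C(J)$, a real function with an expansion of order 2 satisfies (S) with $k=2$ exactly when it has an affine multiplier.

No complement to the kernel is needed. For instance, the kernel may be a copy of $\ell_2$, which is never complemented in $C(J)$. For such a constraint the real rule of order 2 holds, while by Theorem 1 some objective with values in a dual space violates the rule.

We now show that $C(J)$ fails $(R_3)$. Let $F=\ell_\infty(\{-1,1\}^n)$, with coordinate functions $\varepsilon_i$. For $\phi\in F$, put $\hat\phi_i=\mathbb E(\varepsilon_i\phi)$, so that $|\hat\phi|\le\|\phi\|$. With $t=n^{-1/4}$, define

$$X_1=X_2=\ell_\infty^n\oplus_\infty F,\qquad N_1=N_2=\Big\{\Big(v,\ t\sum v_i\varepsilon_i\Big):v\in\mathbb R^n\Big\},\qquad X_3=N_3=F,$$

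$$T\big((v,\phi),(v',\phi'),\psi\big)=\sum_i(v_i\hat\phi'_i-\hat\phi_iv'_i)\hat\psi_i.$$

Then $T$ vanishes on $N_1\times N_2\times N_3$, and $\|T\|\le2$. For any admissible decomposition, (2) gives

$$t=-t^2T_1\big((0,\varepsilon_i),(0,\varepsilon_i),\varepsilon_i\big)-T_2\big((e_i,0),(e_i,0),\varepsilon_i\big). \tag{4}$$

Let $\eta,\eta'$ be independent uniform sign vectors, and put $\psi=\operatorname{sign}\sum_l\eta_l\eta'_l\varepsilon_l\in F$. By symmetry, $\mathbb E(\eta_i\eta'_j\psi)=0$ for $i\ne j$, and $\mathbb E(\eta_i\eta'_i\psi)=\kappa\varepsilon_i$. Here $\kappa=n^{-1}\mathbb E|\sum\eta_l|\ge(3n)^{-1/2}$, by Khintchine's inequality. Therefore

$$\kappa\,\Big|\sum_iT_2\big((e_i,0),(e_i,0),\varepsilon_i\big)\Big|=\big|\mathbb E\,T_2\big((\eta,0),(\eta',0),\psi\big)\big|\le\|T_2\|.$$

Averaging (4) over $i$ gives $t\le s(T)\big(t^2+\sqrt{3/n}\big)$. Hence $s(T)\ge n^{1/4}/3$.

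All these spaces $X_i$ are finite-dimensional $\ell_\infty$-spaces. Embed them in $C(J)$ by disjointly supported peak functions, and project onto them by evaluation at the peaks. Lemma 5 then shows that $(R_3)$ fails.

The space of continuously differentiable curves in $\mathbb R^d$ vanishing at both ends of $I$ is isomorphic to $C(J)$. In this classical setting of the calculus of variations, therefore, the real multiplier rule holds for all regular constraints precisely at orders 1 and 2.

## References

[1] R. Arens, "The adjoint of a bilinear operation", *Proc. Amer. Math. Soc.* 2 (1951), 839–848.

[2] R.M. Aron and P.D. Berner, "A Hahn-Banach extension theorem for analytic mappings", *Bull. Soc. Math. France* 106 (1978), 3–24.

[3] J. Blot, "Rank theorem in infinite dimension and Lagrange multipliers", arXiv:1710.02054.

[4] B.D. Craven, "A generalization of Lagrange multipliers", *Bull. Austral. Math. Soc.* 3 (1970), 353–362.

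[5] R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties", in *Integer and nonlinear programming* (North-Holland, Amsterdam, 1970), 157–175.

[6] A.D. Ioffe, "Metric regularity. Theory and applications – a survey", arXiv:1505.07920.

[7] N.J. Kalton, "Locally complemented subspaces and $\mathcal L_p$-spaces for $0<p<1$", *Math. Nachr.* 115 (1984), 71–97.

[8] N. Kalton, S.V. Konyagin and L. Veselý, "Delta-semidefinite and delta-convex quadratic forms in Banach spaces", arXiv:math/0605549.

[9] S. Kwapień, "Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients", *Studia Math.* 44 (1972), 583–595.

[10] J. Lindenstrauss and L. Tzafriri, "On the complemented subspaces problem", *Israel J. Math.* 9 (1971), 263–269.

[11] L.A. Lyusternik, "On conditional extrema of functionals" (Russian), *Mat. Sb.* 41 (1934), 390–401.

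[12] V.D. Milman and G. Pisier, "Banach spaces with a weak cotype 2 property", *Israel J. Math.* 54 (1986), 139–158.

[13] I. Patyi, "An analytic Koszul complex in a Banach space", arXiv:math/0509556.

[14] G. Pisier, *Factorization of linear operators and geometry of Banach spaces* (CBMS Regional Conference Series 60, Amer. Math. Soc., Providence, 1986).

[15] M. Ledoux and M. Talagrand, *Probability in Banach spaces* (Springer-Verlag, Berlin, 1991).
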